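# Minimax Rates for Classification on Korobov Space over Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification when the regression function lies in the unit ball of the Korobov space $X^{2,p}([-1,1]^d)$, $d\ge2$, $1\le p\le\infty$. The inputs are uniform on a known convex body, and a Tsybakov noise condition holds with exponent $\theta$ and a sufficiently large constant. For every convex body and $0<\theta<1/2$, we determine the minimax excess misclassification error from $N$ samples up to a factor $N^{o(1)}$. For boxes, $\ell_q$ balls, smooth positively curved bodies and polytopes in general position, we compute the minimax exponent for all $0<\theta\le1$. It depends on the shape of the body. For $p=\infty$, $\theta=1$ and $d\ge3$, it is $4/5$ on an axis-parallel box, $4(d+1)/(7d+3)$ on a Euclidean ball, and $4d/(7d-2)$ on almost every rotation of a box. The main tool is a substitute for the hyperbolic cross kernel that is supported in an arbitrary convex body.

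## 1 Introduction

Korobov spaces appear in learning theory because their complexity depends only weakly on the dimension. Liu, Mao and Zhou [9] proved dimension-independent approximation rates on them for shallow ReLU networks, and Liu [8] used such rates to bound the error of network classifiers. We ask how small these classification bounds can be made, by any algorithm.

Let $\rho$ be a probability measure on $X\times\{-1,1\}$ with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y\mid x)$. The Bayes rule is $f_c=\operatorname{sgn}f_\rho$, where $\operatorname{sgn}0=1$. A classifier $\mathcal C$ has excess misclassification error
$$\mathcal R(\mathcal C)-\mathcal R(f_c)=\int|f_\rho|\,\mathbf 1(\mathcal C\ne f_c)\,d\rho_X .$$
The Tsybakov noise condition with exponent $\theta>0$ and constant $M$ is
$$\rho_X(0<|f_\rho|\le r)\le Mr^\theta\qquad\text{for all }r>0. \tag{1.1}$$

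**Definition 1.** Let $D=[-1,1]^d$. A continuous function $f$ vanishing on $\partial D$ belongs to $X^{2,p}(D)$ if $\partial^af\in L_p(D)$ whenever $\max_ja_j\le2$. Its norm is $\|\partial_1^2\cdots\partial_d^2f\|_p+\|f\|_p$.

For the loss $(1-v)_+^2$, whose risk is minimized by $f_\rho$, the proof of [8, Theorem 3] arrives at the rate $N^{-a}$, up to logarithms, with
$$a=\frac{\theta}{2+\theta}\cdot\frac{4d+8}{9d+8+(2/p-1)_+d^2}. \tag{1.2}$$
No condition on $\rho_X$ is imposed there, and no lower bound is given.

Audibert and Tsybakov [1] provide two benchmarks. For Hölder smoothness $s$ they obtain the exponent $s(1+\theta)/(2s+d)$ under a density assumption that the uniform distribution on any convex body satisfies. Korobov functions resemble univariate functions with two derivatives, so for $p=\infty$ one might expect the exponent $2(1+\theta)/5$ on every convex body. For arbitrary marginals, [1, Theorem 4.2] and the uniform-norm entropy $t^{-1/2-o(1)}$ of the Korobov ball give every exponent below $2(1+\theta)/(5+2\theta)$.

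We show that the first expectation is false. The exponent $2(1+\theta)/5$ is correct on an axis-parallel box, but an arbitrarily small rotation destroys it. On a high-dimensional Euclidean ball the exponent is close to the second benchmark. The reason is that a Korobov function can oscillate on thin axis-parallel boxes. Near the boundary of a body, such boxes may contain much less data than their volume suggests.

The effect of small densities on classification was studied for isotropic smoothness by Gadat, Klein and Marteau [7], and for ANOVA models by Sell, Berrett and Cannings [11]. Pointwise density estimation on irregular domains is treated in [2, 3]. I know of no earlier determination of minimax classification rates for mixed smoothness on non-product domains. Our lower bounds use Assouad's method, as in [1, 7]. The upper bound combines local polynomial kernels as in [3], Boolean sums [5], a finite sieve as in [1], and selection by pairwise tests, due to Birgé [4].

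**Definition 2.** Let $d\ge2$, let $\Omega\subset(-1,1)^d$ be compact and convex with nonempty interior, and let $\mu$ be the uniform probability measure on $\Omega$. Let $\mathcal P$ consist of all $\rho$ such that $\rho_X=\mu$, condition (1.1) holds, and $f_\rho$ is the restriction of a function in the unit ball of $X^{2,p}(D)$. Put
$$\mathcal M_N=\inf_{\hat{\mathcal C}}\ \sup_{\rho\in\mathcal P}\ \mathbb E\big[\mathcal R(\hat{\mathcal C})-\mathcal R(f_c)\big],$$
where the infimum is over all classifiers built from $N$ independent samples $(x_i,y_i)$.

Constants $c,C>0$ may depend on $d,\Omega,p,\theta,M$ and $\varepsilon$, but never on $N$.

## 2 Main Results

### 2.1 Approximation by kernels supported in a convex body

For $h\in(0,1]^d$ write $R_h=\prod_j[-h_j,h_j]$ and $v_h=\prod_jh_j$. A Korobov function is a sum of pieces, each smooth at the scale of some box $R_h$. On a cube, hyperbolic cross kernels reproduce many such pieces at once, using the product structure. The first theorem does this at every point of every convex body, at essentially the cost of the single worst box.

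**Theorem 1.** *For every $\varepsilon>0$ there are $\nu\in\mathbb N$ and $C$ with the following property. Let $N\ge2$, $x\in\Omega$ and $m>0$. Let $\mathcal S\subset[1/N,1]^d$ satisfy $\mu(x+R_h)\ge m$ for all $h\in\mathcal S$. Then there is a function $K_x$ on $\Omega$ such that*
$$\|K_x\|_{L_1(\mu)}\le C,\qquad\|K_x\|_\infty\le\frac{CN^\varepsilon}m,\qquad\Big|u(x)-\int K_xu\,d\mu\Big|\le\frac CN .$$
*The last bound holds for every $u\in C^\nu(\mathbb R^d)$ that satisfies, for some $h\in\mathcal S$, $\|\partial^au\|_\infty\le\prod_jh_j^{-a_j}$ for all $|a|=\nu$. For fixed $\mathcal S$, the function $K_x(y)$ is measurable in $(x,y)$.*

The proof is in the appendix.

### 2.2 General error bound

For $h\in(0,1]^d$ and $0<t\le1$, define
$$E(h,t)=\{x\in\Omega:\ Nt^2\mu(x+R_h)\le1\},\qquad k(h,t)=\lfloor v_h^{2p-1}t^{-p}\rfloor .$$
For $p=\infty$, let $k(h,t)=\infty$ if $t\le v_h^2$, and $k(h,t)=0$ otherwise. Roughly, $E(h,t)$ is where a bump of height $t$ and shape $R_h$ cannot be detected, and $k(h,t)$ is the number of such bumps that fit in the unit ball. Put
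$$\Phi_N=\sup_{h,t}\ t\,\min\Big\{t^\theta,\ \mu(E(h,t)),\ \frac{k(h,t)}{Nt^2}\Big\}. \tag{2.1}$$

**Theorem 2.** *Let $\Omega$ be any body as in Definition 2, and let $1\le p\le\infty$.*

1. *For all $\theta,M,\varepsilon>0$, we have $\mathcal M_N\le CN^\varepsilon\Phi_N$.*
2. *If $0<\theta<1/2$ and $M\ge M_0(d,\Omega,p,\theta)$, then $\mathcal M_N\ge c\,\Phi_N$ for all large $N$.*

### 2.3 Exact exponents under noise conditions

For $S\subset\{1,\dots,d\}$, let $\Omega_S$ be the projection of $\Omega$ onto the coordinates in $S$. Let $V_S(y)$ be the $(d-|S|)$-dimensional volume of the section $\{x\in\Omega:x_S=y\}$.

**Definition 3.** Let $1\le\kappa\le d$. The body $\Omega$ has *order at most $\kappa$* if
$$V_S(y)\ge c\operatorname{dist}(y,\partial\Omega_S)^{\kappa-1}$$
for all nonempty proper $S$ and all $y\in\operatorname{int}\Omega_S$. It has *order $\kappa$* if, in addition, $V_{\{j\}}(y)\le C|y-e|^{\kappa-1}$ near some endpoint $e$ of some interval $\Omega_{\{j\}}$.

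**Proposition 1.** *Every convex body has order at most $d$. Moreover:*

- *an axis-parallel box has order $1$;*
- *an $\ell_q$ ball, $1\le q<\infty$, has order $1+(d-1)/q$;*
- *a body with $C^2$ boundary and positive curvature has order $(d+1)/2$;*
- *a polytope on which some coordinate is maximized at a single point has order $d$. This includes almost every rotation of any polytope.*

**Theorem 3.** *Let $1\le p\le\infty$ and $0<\theta\le1$. Put*
$$b=1-\frac1\kappa\Big(1-\frac1{2p}\Big),\qquad\theta_c=\frac{\kappa}{2-1/p},\qquad\alpha=\frac{2(1+\theta)}{5+2b\min\{\theta,\theta_c\}}.$$

1. *If $\Omega$ has order at most $\kappa$, then $\mathcal M_N\le CN^{-\alpha+\varepsilon}$ for all $M,\varepsilon>0$.*
2. *If $\Omega$ has order $\kappa$ and $M\ge M_0(d,\Omega,p,\theta)$, then $\mathcal M_N\ge cN^{-\alpha-\varepsilon}$ for every $\varepsilon>0$ and all large $N$. One may take $\varepsilon=0$ if $p=\infty$ or $\theta<\theta_c$.*

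The exponent $\alpha$ is strictly decreasing in $\kappa$. Thus boxes are the easiest of these bodies, and no convex body is harder than a polytope in general position. On Euclidean balls, $\alpha$ tends to $2(1+\theta)/(5+2\theta)$ as $d\to\infty$, for every $p$. Hence no dimension-free exponent can exceed this number, even if only uniform distributions on balls are considered.

The restriction $\theta\le1$ is natural. Korobov functions are Lipschitz, so for $\theta>1$ they cannot change sign inside $\Omega$ [1, Proposition 3.4].

## 3 Proof of Main Results

We write $f=f_\rho$. Convexity gives, for $x\in\Omega$, any box $R$ centered at $0$, and $0<\lambda\le1$,
$$\mu(x+\lambda R)\ge\lambda^d\mu(x+R). \tag{3.1}$$

### 3.1 General error bound

First we record that
$$\Phi_N\ge cN^{-2(1+\theta)/5}. \tag{3.2}$$
Indeed, take $v^5=|\Omega|/(2^dN)$, $h=(v,1,\dots,1)$ and $t=v^2$. Then $E(h,t)=\Omega$ and $k(h,t)\ge\lfloor1/v\rfloor\ge Nt^2/2$.

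The next lemma consists of standard Fourier estimates and is proved in the appendix. For $s\in\mathbb Z_+^d$ write $2^{-s}=(2^{-s_1},\dots,2^{-s_d})$ and $|s|=\sum_js_j$.

**Lemma 1.** *Every $f$ in the unit ball of $X^{2,p}(D)$ can be written on $D$ as $\sum_sf_s$, where $f_s\in C^\infty(\mathbb R^d)$ and*
$$\|\partial^af_s\|_\infty\le C_a2^{-|s|}2^{a\cdot s}\qquad\text{for all }a\in\mathbb Z_+^d .$$
*Let $N\ge2$, $2^{|s|}\le N$, $1/N\le t\le1$ and $k=k(2^{-s},t)<\infty$. Then there is a set $\mathcal N_{s,t}$, independent of $f$, with $\log|\mathcal N_{s,t}|\le Ck\log N$, that contains a function within uniform distance $Ct$ of $f_s$.*

We also need to select among candidate functions. Condition (1.1) does not control the set $\{f=0\}$, so we use pairwise tests in place of empirical risk minimization.

**Lemma 2.** *Let $A\subset\Omega$ be measurable, let $\tau>0$, and let $\mathcal G$ be a finite set of measurable functions $\Omega\to[-1,1]$. From $n$ samples one can select $\hat g\in\mathcal G$ so that, for every $g^*\in\mathcal G$,*
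$$\mathbb E\int_A|f|\mathbf 1(\operatorname{sgn}\hat g\ne f_c)\,d\mu\le\int_A|f|\mathbf 1(|f|\le5\tau)\,d\mu+C\xi+\frac{C\log|\mathcal G|}{n\tau},$$
*where $\xi=\mu\{x\in A:|g^*(x)-f(x)|>\tau\}$.*

*Proof.* We may assume $\tau\le1$. For $g,g'\in\mathcal G$ put $\zeta=\operatorname{sgn}(g-g')\,\mathbf 1_A\,\mathbf 1(|g-g'|>4\tau)$ and
$$\Delta(g,g')=\int\zeta\,(g-g')\,d\mu,\qquad T(g,g')=\frac1n\sum_{i=1}^n\zeta(x_i)\Big(y_i-\frac{g(x_i)+g'(x_i)}2\Big).$$
Let $\hat g$ minimize $\mathcal D(g)=\max\{\Delta(g,g'):T(g,g')\le0\}$. Since $\Delta$ is symmetric and $T$ is antisymmetric, $\Delta(\hat g,g^*)\le\mathcal D(g^*)$.

Take $g=g^*$ and suppose $\Delta=\Delta(g^*,g')>16\xi$. Since $\mu(\zeta\ne0)\le\Delta/(4\tau)$,
$$\mathbb ET=\frac\Delta2+\int\zeta\,(f-g^*)\,d\mu\ge\frac\Delta4-2\xi\ge\frac\Delta8 .$$
The summands of $T$ are bounded by $2$ and have second moment at most $\Delta/\tau$. Bernstein's inequality gives $\mathbb P(T\le0)\le e^{-cn\tau\Delta}$. Hence $\mathbb P(\mathcal D(g^*)>r)\le|\mathcal G|e^{-cn\tau r}$ for $r\ge16\xi$, and integration gives
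$$\mathbb E\Delta(\hat g,g^*)\le16\xi+C\log|\mathcal G|/(n\tau).$$
If $|\mathcal G|=1$, the left side is zero and this bound still holds.

Finally, consider a point of $A$ where $\operatorname{sgn}\hat g\ne f_c$, $|f|>5\tau$ and $|g^*-f|\le\tau$. There $|\hat g-g^*|>4\tau$ and $|f|\le\frac54|\hat g-g^*|$. These points contribute at most $\frac54\Delta(\hat g,g^*)$ to the error. ∎

**Proof of Theorem 2(1).** By (3.2) we may assume that $N$ is large. Write $\Phi=\Phi_N$, $L=\log N$, $n=\lfloor N/2\rfloor$ and $t_0=(2\Phi)^{1/(1+\theta)}$. If $t_0>1$ there is nothing to prove. Otherwise put $t_j=2^jt_0$ for $0\le j\le J$, where $1/2<t_J\le1$. By (3.2), $t_0\ge1/N$ and $J\le CL$.

*Step 1: two kinds of blocks.* Fix $j$ and write $t=t_j$. There are at most $CL^d$ indices $s$ with $2^{|s|}\le N$. Since $t^{1+\theta}>\Phi$, definition (2.1) shows that each of them satisfies
$$\mu(E(2^{-s},t))\le\Phi/t\qquad\text{or}\qquad k(2^{-s},t)\le Nt\Phi .$$
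Let $I_j$ be the set of indices satisfying the first inequality, and put $B_j=\bigcup_{s\in I_j}E(2^{-s},t)$. Let $\mathcal N_j$ consist of all sums with one term from $\mathcal N_{s,t}$ for each remaining index. Then
$$\mu(B_j)\le CL^d\Phi/t_j,\qquad\log|\mathcal N_j|\le CL^{d+1}Nt_j\Phi. \tag{3.3}$$
The blocks with $2^{|s|}>N$ have total uniform norm at most $CL^d/N$. So Lemma 1 gives $\phi^*\in\mathcal N_j$ with $\|\phi^*\|_\infty\le CL^d$ and
$$\Big\|f-\phi^*-\sum_{s\in I_j}f_s\Big\|_{L_\infty(D)}\le CL^dt. \tag{3.4}$$

*Step 2: candidates.* For $x\in\Omega\setminus B_j$, let $K_x$ be the kernel of Theorem 1 with $\mathcal S=\{2^{-s}:s\in I_j\}$ and $m=1/(Nt^2)$. For $\phi\in\mathcal N_j$, let $g_\phi(x)$ be
$$\phi(x)+\frac1n\sum_{i=1}^nK_x(x_i)\big(y_i-\phi(x_i)\big)$$
truncated to $[-1,1]$. Set $g_\phi=0$ on $B_j$.

For $\phi=\phi^*$, the mean of the displayed expression is within $CL^dt$ of $f(x)$, by (3.4), Lemma 1 and Theorem 1. Both the size and the second moment of the summands are at most $CL^{2d}N^{1+\varepsilon}t^2$. With $\tau_j=N^\varepsilon t_j$, Bernstein's inequality gives
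$$\mathbb P\big(|g_{\phi^*}(x)-f(x)|>\tau_j\big)\le2\exp(-cN^\varepsilon L^{-2d})\le\Phi,\qquad x\in\Omega\setminus B_j. \tag{3.5}$$
Here we may assume $\tau_j\le2$, since otherwise the probability is zero.

*Step 3: selection.* Put $A_0=\Omega\setminus B_0$ and $A_j=(B_0\cap\dots\cap B_{j-1})\setminus B_j$. On $A_j$, apply Lemma 2 to the level-$j$ candidates, using $\tau=\tau_j$ and the next $n$ samples. Classify by the sign of the selected function. By (3.3) and (3.5), the expected excess error on $A_j$ is at most
$$\int_{A_j}|f|\mathbf 1(|f|\le5\tau_j)\,d\mu+CL^{d+1}\Phi .$$
For $j=0$, the integral is at most $M(5\tau_0)^{1+\theta}\le CN^{(1+\theta)\varepsilon}\Phi$. For $j\ge1$, it is at most $5\tau_j\mu(B_{j-1})\le CN^\varepsilon L^d\Phi$.

The rest of $\Omega$ lies in $B_J$, which has measure at most $CL^d\Phi$, and there we predict $1$. Summing over $j$ and renaming $\varepsilon$ completes the proof. ∎

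Both lower bounds use the following form of Assouad's lemma; see [12].

**Lemma 3.** *Let $f_\omega$, $\omega\in\{0,1\}^n$, be regression functions of members of $\mathcal P$, with $|f_\omega|\le1/2$. Let $U_1,\dots,U_n\subset\Omega$ be disjoint measurable sets with $(-1)^{\omega_i}f_\omega\ge\tau>0$ on $U_i$. Suppose $N\int(f_\omega-f_{\omega'})^2d\mu\le1$ whenever $\omega,\omega'$ differ in one place. Then $\mathcal M_N\ge\frac\tau{12}\sum_i\mu(U_i)$.*

*Proof.* For neighbours $\omega,\omega'$, the Kullback–Leibler divergence between the sample laws is at most $N\int(f_\omega-f_{\omega'})^2/(1-f_{\omega'}^2)\,d\mu\le4/3$. By Pinsker's inequality, their total variation distance is below $5/6$. If they differ in place $i$, then at each $x\in U_i$ the two probabilities of disagreeing with the Bayes rule sum to at least $1/6$. Average over $\omega$ and integrate over the $U_i$. ∎

Fix a tensor product cutoff $\chi\in C_c^\infty((-1,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $\Omega$. Put $\psi(u)=(1-u^2)_+^2$.

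**Proof of Theorem 2(2).** Choose $h,t$ so that the minimum $w$ in (2.1) satisfies $tw\ge\Phi_N/2$. Write $E=E(h,t)$, $k=k(h,t)$ and $m=1/(Nt^2)$. By (3.2), $t\ge cN^{-2/5}$. Since $\theta<1/2$, it follows that $m\le t^\theta\le1$ for large $N$.

For each $x\in E$, continuity gives $\lambda_x\in[1,2/\min_jh_j]$ with $\mu(x+\lambda_xR_h)=m$. By the Vitali covering lemma, some disjoint family of these boxes has fivefold dilates covering $E$. By (3.1), this family has at least $5^{-d}\mu(E)/m$ members.

Keep as many of them as possible, but no more than $\min\{k,t^\theta/m\}$. We obtain disjoint boxes $\xi_i+\lambda_iR_h$, $1\le i\le n$, with
$$n\le k,\qquad5^{-d}w\le nm\le t^\theta .$$
For $a\in[1/2,1]^d$, consider the bump
$$\psi_i(x)=\prod_{j=1}^d\psi\Big(\frac{x_j-\xi_{i,j}}{a_j\lambda_ih_j}\Big).$$
For $|u|<a_j\le1$ we have $\psi(u/a_j)^{-\theta}\le(a_j-|u|)^{-2\theta}$, which is integrable in $a_j$. Averaging over $a$, we can therefore choose $a$, separately for each $i$, so that
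$$\int_{\psi_i>0}\psi_i^{-\theta}\,d\mu\le\Big(\frac2{1-2\theta}\Big)^dm. \tag{3.6}$$

Put $f_\omega=c_0t\chi\sum_i(-1)^{\omega_i}\psi_i$. Each $\chi\psi_i$ has Korobov norm at most
$$C\prod_j\min\{1,\lambda_ih_j\}^{1/p-2}\le Cv_h^{1/p-2}.$$
The supports are disjoint and $n\le k$. So $f_\omega$ lies in the unit ball for a small constant $c_0\le1/2$. By (3.6) and Markov's inequality,
$$\mu(0<|f_\omega|\le r)\le Cr^\theta(c_0t)^{-\theta}nm\le Cc_0^{-\theta}r^\theta,$$
which is (1.1) for large $M$.

For neighbours, $N\int(f_\omega-f_{\omega'})^2d\mu\le4c_0^2Nt^2m\le1$. On $U_i=\Omega\cap(\xi_i+\frac14\lambda_iR_h)$ we have $\psi_i\ge2^{-d}$, and $\mu(U_i)\ge4^{-d}m$ by (3.1). Lemma 3 gives $\mathcal M_N\ge c\,tnm\ge c\,\Phi_N$. ∎

### 3.2 Exact exponents under noise conditions

The mass of a box of any shape can be bounded below in terms of coordinate sections.

**Lemma 4.** *Let $\Omega$ have order at most $\kappa$, and let $h\in(0,1]^d$.*

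1. *For all $x\in\Omega$, we have $\mu(x+R_h)\ge cv_h^\kappa$.*
2. *If $E_g=\{x\in\Omega:\mu(x+R_h)\le gv_h\}$ has positive measure, then $\mu(E_g)^{1-1/\kappa}\le Cg$.*

*Proof.* Let $\varphi$ be log-concave and supported in $[-2,2]$. For $0<r\le1$ we claim that
$$\int_{-r}^r\varphi\ge\frac r4\min\Big\{\varphi(0),\int\varphi\Big\}. \tag{3.7}$$
By reflection, assume $\int_0^2\varphi\ge\frac12\int\varphi$. If $\varphi(r)\ge\varphi(0)$, then $\varphi\ge\varphi(0)$ on $[0,r]$. Otherwise $\varphi\ge\varphi(r)$ on $[0,r]$ and $\varphi\le\varphi(r)$ on $[r,2]$, so $\int_0^r\varphi\ge\frac r2\int_0^2\varphi$. In both cases (3.7) follows.

Apply (3.7) to the coordinates of $y\in\Omega$ in turn. Each step replaces a constraint $|y_j-x_j|\le h_j$ either by $y_j=x_j$ or by no constraint. The functions involved are section volumes of convex sets, so they are log-concave by the Brunn–Minkowski inequality. We obtain
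$$|\Omega\cap(x+R_h)|\ge4^{-d}v_h\min_SV_S(x_S), \tag{3.8}$$
where $V_\emptyset=|\Omega|$ and $V_{\{1,\dots,d\}}=1$.

For (1), fix an interior point $x^0$ and put $x'=x+\frac14v_h(x^0-x)$. Then $x'+R_{h/2}\subset x+R_h$, and $\Omega$ contains a ball of radius $cv_h$ around $x'$. So $V_S(x'_S)\ge cv_h^{\kappa-1}$ for all $S$. Now apply (3.8) at $x'$.

Part (2) follows from (1) if $\kappa=1$, and it is trivial unless $g$ is small. Let $\kappa>1$ and let $g$ be small. By (3.8), $E_g$ is covered by the sets $\{V_S(x_S)\le Cg\}$ with $S$ nonempty and proper. On such a set, $x_S$ lies within $Cg^{1/(\kappa-1)}$ of $\partial\Omega_S$. This boundary layer of $\Omega_S$ has volume at most $Cg^{1/(\kappa-1)}$, and the sections over it that we count have volume at most $Cg$. Thus $\mu(E_g)\le Cg^{\kappa/(\kappa-1)}$. ∎

**Proof of Theorem 3(1).** By Theorem 2 it suffices to prove $\Phi_N\le CN^{-\alpha}$. Fix $h,t$ for which the minimum $w$ in (2.1) is positive, and write $v=v_h$. From $k(h,t)\ge\max\{1,Nt^2w\}$ and Lemma 4 we get
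$$t\le v^{2-1/p},\qquad t(Nt^2w)^{1/p}\le v^{2-1/p},\qquad Nt^2v^\kappa\le C,\qquad Nt^2vw^{1-1/\kappa}\le C .$$
Eliminate $v$ between the first and third inequalities, and between the second and fourth. This gives
$$Nt^{2+\theta_c}\le C,\qquad Nt^{5/2}w^b\le C. \tag{3.9}$$
Note that $2+\theta_c=5/2+b\theta_c$. If $\theta\ge\theta_c$, the first bound gives $tw\le t^{1+\theta}\le CN^{-\alpha}$.

If $\theta<\theta_c$, put $t_*=N^{-1/(5/2+b\theta)}$, so that $t_*^{1+\theta}=N^{-\alpha}$. When $w>t_*^\theta$, the second bound in (3.9) gives $t\le Ct_*$, and hence $tw\le t^{1+\theta}\le Ct_*^{1+\theta}$. When $w\le t_*^\theta$, it gives $tw\le CN^{-2/5}w^{1-2b/5}\le Ct_*^{1+\theta}$. ∎

**Proof of Theorem 3(2).** After permuting and reflecting coordinates, assume that the endpoint in Definition 3 is $e=\max_\Omega x_1$. Put $\delta=e-x_1$. The density of $\delta$ under $\mu$ is comparable to $\delta^{\kappa-1}$ near $0$, and $\mu(\delta\le r)\le Cr^\kappa$ for all $r>0$.

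We choose a parameter $\beta$ as follows.

- If $\theta<\theta_c$, let $\beta=\kappa/\theta$.
- If $\theta\ge\theta_c$ and $p=\infty$, let $\beta=2$.
- If $\theta\ge\theta_c$ and $p<\infty$, let $\beta$ be any number in $(2-1/p,2]$.

In every case $\theta'=\kappa/\beta\le\theta$, and $u_+^\beta$ belongs to $W^{2,p}$ on bounded intervals. Put
$$t=N^{-1/(5/2+b\theta')},\qquad H=t^{1/\beta},\qquad v=t^{1/2}H^{1/(2p)}.$$
Then $v\le H$, $H^\kappa=t^{\theta'}$ and $Nt^2vH^{\kappa-1}=1$. We will prove $\mathcal M_N\ge c(\beta)t^{1+\theta}$. This suffices, since in the third case we may let $\beta\downarrow2-1/p$, provided that $M_0$ does not depend on $\beta$.

Let $n=\lfloor H/v\rfloor$ and $\delta_i=H+(2i-1)v$. For $\omega\in\{0,1\}^n$ define
$$G_\omega(\delta)=t-2t\sum_{i=1}^n\omega_i\,\psi\Big(\frac{\delta-\delta_i}v\Big).$$
Then $|G_\omega|\le t$, and $G_\omega=t$ outside $[H,3H]$. Its $W^{2,p}$ norm on $[-2,2]$ is at most $C(t+tv^{-2}H^{1/p})\le C$.

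On $U_i=\{x\in\Omega:|\delta-\delta_i|\le v/4\}$ we have $(-1)^{\omega_i}G_\omega\ge t/2$, and $\mu(\bigcup_iU_i)\ge cH^\kappa$. For neighbours,
$$N\int(G_\omega-G_{\omega'})^2d\mu\le CNt^2vH^{\kappa-1}=C .$$
We take $f_\omega=c_0\chi F_\omega$, where $F_\omega$ is $G_\omega$ plus nonnegative terms that enforce the noise condition. A small $c_0$ will ensure the norm, size and neighbour conditions of Lemma 3. It remains to choose $F_\omega$ and to prove
$$\mu(|F_\omega|\le r)\le Cr^\theta,\qquad0<r\le1. \tag{3.10}$$

*Case A: $\theta\le\kappa/2$.* Here $\theta'=\theta$ and $\beta\ge2$. Put $F_\omega=G_\omega+(\delta-3H)_+^\beta$.

If $r>t/2$, then $|F_\omega|\le r$ implies $\delta\le Cr^{1/\beta}$, which has probability at most $Cr^\theta$. If $r\le t/2$, then $|F_\omega|\le r$ occurs only within the bumps with $\omega_i=1$. The zeros of $1-2\psi$ are simple, so the corresponding values of $\delta$ have total length at most $Cnvr/t$. Their probability is at most
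$$CH^\kappa r/t=Ct^{\theta-1}r\le Cr^\theta .$$
This proves (3.10). Lemma 3 gives $\mathcal M_N\ge c\,tH^\kappa=ct^{1+\theta}$.

*Case B: $\kappa/2<\theta\le1$.* Here $1<\beta\le2$, so $H\le\sqrt t$. We confine the small values of $F_\omega$ to a strip in the second coordinate. In this case $C$ and $c_0$ will not depend on $\beta$.

Choose $\eta\in(0,1]$ with $\eta\|u_+^\beta\|_{W^{2,p}[-3,3]}\le1$, and put $\lambda=\eta^{\theta'}t^{\theta-\theta'}\le1$. Let $W$ be the width in $x_2$ of the cap $\Omega\cap\{\delta\le3H\}$. At most $1/\lambda$ strips of width $2\lambda W$ cover this cap. So some strip $Z=\{|x_2-a|\le\lambda W\}$, $|a|\le1$, satisfies
$$\mu\Big(Z\cap\bigcup_iU_i\Big)\ge c\lambda H^\kappa. \tag{3.11}$$

On a convex body of dimension at most $d$ and width $W'$ in $x_2$, the uniform distribution gives $x_2$ a density at most $d/W'$. This follows by inscribing a double cone over any section. In particular,
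$$\mu(Z\cap\{\delta\le H'\})\le C\lambda(H')^\kappa\qquad\text{for }H'\ge3H. \tag{3.12}$$

We also need such a bound for single slices. Let $W(\delta)$ be the width in $x_2$ of the slice at height $\delta$. It is concave and nonnegative, so for $\delta\in[H,3H]$ and large $N$ we have $W(\delta)\ge cH$ and $W(3H)\le3W(\delta)$. Every point of the cap is within $CH$ of the slice at height $3H$, as one sees by moving toward a point of $\Omega$ where $\delta$ is maximal. Hence $W\le W(3H)+CH\le CW(\delta)$. It follows that $Z$ occupies at most a fraction $C\lambda$ of each slice with $\delta\in[H,3H]$.

Now put
$$F_\omega=G_\omega+(\delta-3H)_+^2+\eta(\delta-3H)_+^\beta+(|x_2-a|-\lambda W)_+^2 .$$
The Korobov norm of $\chi F_\omega$ is at most $C$. To prove (3.10), we treat $Z$ and its complement separately. On the complement we use that $(x_1,x_2)$ has a bounded density.

Suppose $r>t/2$. Where $|F_\omega|\le r$, each of the three added terms is at most $3r$. Inside $Z$, this forces $\delta\le C(r/\eta)^{1/\beta}$. By (3.12), the probability is at most
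$$C\lambda(r/\eta)^{\theta'}=Ct^{\theta-\theta'}r^{\theta'}\le Cr^\theta .$$
Outside $Z$, the point $(x_1,x_2)$ is confined to a set of area at most $C(H+\sqrt r)\sqrt r\le Cr$.

Suppose $r\le t/2$. Again only the bumps with $\omega_i=1$ matter. On such a bump,
$$F_\omega=t\big(1-2\psi(u)+z^2\big),\qquad u=\frac{\delta-\delta_i}v,\quad z=\frac{(|x_2-a|-\lambda W)_+}{\sqrt t}.$$
Inside $Z$ we have $z=0$. The argument of Case A and the slice bound give probability at most $C\lambda H^\kappa r/t\le Cr^\theta$. For the part outside $Z$, note that $1-2\psi(u)+z^2$ has no critical point on the compact set where its absolute value is at most $1/2$. So the set where its absolute value is at most $r/t$ has area at most $Cr/t$. The resulting probability is at most $Cnv\sqrt t\,(r/t)\le Cr$.

Since $r\le r^\theta$, this proves (3.10). On $U_i\cap Z$ we have $F_\omega=G_\omega$. Lemma 3 and (3.11) give
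$$\mathcal M_N\ge c\,t\lambda H^\kappa=c\,\eta^{\theta'}t^{1+\theta}.\qquad∎$$

## 4 Discussion

Table 1 compares the exponents for $p=\infty$, $d\ge3$ and $0<\theta\le1$.

| Input distribution | Exponent | At $\theta=1$ | Status |
|---|---|---|---|
| arbitrary, as in [8] | $\frac{\theta(4d+8)}{(2+\theta)(9d+8)}$ | $\frac{4d+8}{27d+24}$ | upper bound on the error |
| arbitrary, from [1] | $\frac{2(1+\theta)}{5+2\theta}$ | $\frac47$ | upper bound on the error |
| uniform, polytope in general position | $\frac{2(1+\theta)}{5+2\theta(d-1)/d}$ | $\frac{4d}{7d-2}$ | minimax |
| uniform, Euclidean ball | $\frac{2(1+\theta)}{5+2\theta(d-1)/(d+1)}$ | $\frac{4(d+1)}{7d+3}$ | minimax |
| uniform, axis-parallel box | $\frac{2(1+\theta)}5$ | $\frac45$ | minimax |

*Table 1: Classification exponents in Korobov space, up to factors $N^{o(1)}$.*

For $p<2$, the exponent (1.2) tends to $0$ as $d\to\infty$. The minimax exponent has no such decay, since $\alpha>2/5$ for all $p$ and $d$. On the other hand, take $d=2$, $p=\infty$, $\theta=1$ and a polygon in general position. Then $\alpha=2/3$, which [1] already attains with two isotropic derivatives. In this case the mixed derivative does not improve the exponent at all.

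The lower bounds apply to every algorithm, including empirical risk minimization over networks of any size. The classifier in the upper bound uses $\Omega$, $p$ and $\theta$, and is not computationally efficient. By density in $L_2(\mu)$, its output can be replaced by the sign of a shallow ReLU network, but we give no bound on the width and do not claim that the algorithm of [8] attains these rates. We have also not determined the logarithmic factors, or the rate on a general convex body when $\theta\ge1/2$.

## 5 Appendix

**Proof of Theorem 1.** If $\mathcal S$ is empty, take $K_x=0$. Otherwise put
$$\sigma=\frac\varepsilon{2d},\qquad\nu=\lceil1/\sigma\rceil,\qquad\lambda=N^{-\sigma},\qquad n=(\nu+1)^d .$$
Round each coordinate of each $h\in\mathcal S$ down to the nearest number among $1,\lambda,\dots,\lambda^\nu$. This is possible because $\lambda^\nu\le1/N$. It produces at most $n$ vectors $h^{(i)}$, and $n$ does not depend on $N$. Define the convex bodies
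$$Q_i=\frac\lambda n\big((\Omega-x)\cap R_{h^{(i)}}\big).$$
By (3.1), $|Q_i|\ge c\lambda^{2d}m=cN^{-\varepsilon}m$. Each $Q_i$ contains $0$ and lies in $\frac1n(\Omega-x)$. By convexity,
$$\sum_{i\in A}Q_i\subset\Omega-x\qquad\text{for every nonempty set }A\text{ of indices}. \tag{5.1}$$

For every convex body $Q$ and every polynomial $P$ of degree less than $\nu$,
$$\|P\|_{L_\infty(Q)}^2\le C|Q|^{-1}\int_QP^2 .$$
Indeed, the inequality is affine invariant, and by John's theorem we may assume $B\subset Q\subset dB$ for the unit ball $B$. It then follows from equivalence of norms.

Let $\ell_i$ be the polynomial of degree less than $\nu$ on $Q_i$, extended by zero, such that $\int\ell_iP=P(0)$ for all such $P$. Since $\int\ell_i^2=\ell_i(0)$, the inequality above gives
$$\|\ell_i\|_\infty\le C/|Q_i|,\qquad\|\ell_i\|_1\le C .$$
The operators $T_iu(y)=\int\ell_i(z)u(y+z)\,dz$ commute and are bounded on $L_\infty(\mathbb R^d)$. Their Boolean sum $I-\prod_i(I-T_i)$ has the kernel
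$$\ell=\sum_{A\ne\emptyset}(-1)^{|A|+1}\mathop{\ast}_{i\in A}\ell_i .$$
By (5.1), $\ell$ is supported in $\Omega-x$. There are fewer than $2^n$ terms, so Young's inequality gives $\|\ell\|_1\le C$ and $\|\ell\|_\infty\le CN^\varepsilon/m$. Put $K_x(y)=|\Omega|\,\ell(y-x)$. It is jointly measurable because the moments of the $Q_i$ are measurable in $x$.

Let $u$ satisfy the derivative bounds for some $h\in\mathcal S$, and let $h^{(i)}$ be the rounding of $h$. Since $Q_i\subset\lambda R_h$, Taylor's theorem gives
$$\|(I-T_i)u\|_\infty\le C\lambda^\nu\le C/N .$$
Applying the other factors afterwards, we get
$$\Big|u(x)-\int K_xu\,d\mu\Big|=\Big|\Big(\prod_j(I-T_j)u\Big)(x)\Big|\le\frac CN.\qquad∎$$

**Proof of Lemma 1.** Extend $f$ by odd reflection in the faces of $D$ to a function of period $4$ in each variable. Since $f$ vanishes on $\partial D$, integration by parts shows that the mixed derivative $g=\partial_1^2\cdots\partial_d^2f$ of the extension is the odd extension of the mixed derivative on $D$. The Fourier coefficient $\hat f(\xi)$ vanishes if some $\xi_j=0$.

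Let $\varphi$ be smooth, even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\varphi_0=\varphi$ and $\varphi_l(\xi)=\varphi(2^{-l}\xi)-\varphi(2^{1-l}\xi)$ for $l\ge1$. Define $f_s$ by
$$\hat f_s(\xi)=\hat f(\xi)\prod_j\varphi_{s_j}(\xi_j).$$
By Poisson summation, the univariate kernel with coefficients $\varphi_l(\xi)\xi^{-2}$, $\xi\ne0$, has $L_1$ norm at most $C4^{-l}$. Hence $\|f_s\|_p\le C4^{-|s|}\|g\|_p\le C4^{-|s|}$.

The polynomial $f_s$ has degree at most $2^{s_j+1}$ in $x_j$. The Nikol'skii and Bernstein inequalities therefore give the derivative bounds, and the series converges uniformly to $f$.

Let $\Gamma_s$ be the uniform grid with $2^{s_j+3}$ points in coordinate $j$. Discretizing the de la Vallée Poussin reproducing formula gives
$$f_s=\sum_{z\in\Gamma_s}f_s(z)\Theta_s(\cdot-z),\qquad\sup_x\sum_{z\in\Gamma_s}|\Theta_s(x-z)|\le C,$$
where $\Theta_s$ is a normalized tensor product de la Vallée Poussin kernel. For $p<\infty$, the Marcinkiewicz inequality gives
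$$\sum_{z\in\Gamma_s}|f_s(z)|^p\le C2^{|s|}\|f_s\|_p^p\le C_1^p\,2^{-(2p-1)|s|}.$$
See [6] for these classical inequalities.

Thus at most $k$ of the values $f_s(z)$ exceed $C_1t$ in absolute value. Round these values to multiples of $t$, and replace the others by zero. This changes $f_s$ by at most $Ct$ in the uniform norm, and there are at most $(CN^2)^k$ possible results. For $p=\infty$, finiteness of $k$ means $k=0$ and $t>4^{-|s|}$, so $\mathcal N_{s,t}=\{0\}$ suffices. ∎

**Proof of Proposition 1.** Write $\delta=\operatorname{dist}(y,\partial\Omega_S)\le1$. By the Brunn–Minkowski inequality, $V_S^{1/(d-|S|)}$ is concave on $\Omega_S$. Hence $V_S(y)\ge c\delta^{d-|S|}\ge c\delta^{d-1}$ for every convex body.

If a coordinate is maximized at a single point of a polytope, the polytope coincides near that point with a cone. The sections at height $\delta$ then have volume $c\delta^{d-1}$, so the order is $d$. The claim for boxes is immediate.

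For a centered $\ell_q$ ball of radius $r$,
$$V_S(y)=c_S\big(r^q-\|y\|_q^q\big)^{(d-|S|)/q},$$
and $r^q-\|y\|_q^q$ is comparable to $\delta$. This gives the order $1+(d-1)/q$.

Finally, suppose that $\partial\Omega$ is $C^2$ with positive curvature. By Blaschke's rolling theorem [10], $\Omega=\Omega'+r_0B$ for some convex $\Omega'$ and $r_0>0$. Also, $\Omega$ lies inside a ball of fixed radius tangent to it at any given boundary point. The point $y$ is within $(r_0-\delta)_+$ of $\Omega'_S$, so its section contains a ball of radius $c\sqrt\delta$. The outer tangent ball shows that the sections near an endpoint of $\Omega_{\{1\}}$ have diameter at most $C\sqrt\delta$. Hence the order is $(d+1)/2$. ∎
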